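# Global Optimization with High Probability Requires Less Curvature Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm needs global information if its sample points are to converge to the global optimizers. We ask which upper bounds on the Hessian supply enough. The setting is $C^2$ functions of two or more variables whose global minimizers are stationary, on a compact union of equal balls. We show a bound lets stochastic algorithms localize with probability arbitrarily close to one if and only if it contains no ray of positive rank-one matrices. For rotation invariant bounds, we show deterministic algorithms can localize if and only if an explicit integral converges. The two conditions differ. An upper bound on the Laplacian is enough for a stochastic algorithm using only function values, but not for any deterministic algorithm, whatever local information it uses. We also find the exact order of the number of sample points needed for approximate answers.

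**Key Words.** Global optimization, global information, second derivative bounds, stochastic algorithms, deterministic algorithms

## 1 Introduction

An algorithm *localizes* if every limit point of its sample sequence is a global minimizer. Baritompa & Stephens [1] proved that on a sufficiently rich class of functions, local information cannot guarantee this. Random sampling does not repair the defect, since on some functions the probability of success is arbitrarily small. Their companion result on dense sampling has later counterparts in [2, 3]. They also suggest studying which kinds of global information are sufficient.

Thus deterministic and stochastic algorithms both need global information. Do they need the *same* global information? We examine this for upper bounds on the second derivative.

The usual bound is on the largest eigenvalue of the Hessian, as in Brent [4] and Baritompa [5]. It keeps the function under a paraboloid placed at the global minimizer, so that regions can be discarded. Many weaker bounds are conceivable. One might know a bound on the Laplacian, on the second largest eigenvalue, or on the Hessian only where the function is nearly convex.

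In this paper we classify such bounds in dimension $n\ge2$. We assume the global minimizers are stationary points and the domain is a compact union of equal balls. For stochastic algorithms we treat every closed pointwise upper bound allowing some positive curvature in all directions. For deterministic algorithms we treat all of these which are rotation invariant.

For instance, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the Hessian. Suppose it is known that $\sum w_i\lambda_i\le K$ everywhere, where $K>0$ and the weights are non-negative with sum one. Only the last weight matters.

| Weight | Deterministic algorithms | Stochastic algorithms |
|---|---|---|
| $w_n>1/2$ | can localize | can localize surely |
| $0<w_n\le 1/2$ | cannot | can guarantee any probability below one, but not one |
| $w_n=0$ | cannot | can guarantee no positive probability |

The Laplacian belongs to the middle row. With only this bound, pure random search finds an $\epsilon$-optimal point in order $\epsilon^{-n/2}$ samples, which is optimal even when the whole Hessian is bounded. For small $\epsilon$, no fixed number of deterministic samples suffices. If a bound on the gradient is supplied as well, deterministic algorithms need order $\epsilon^{-(n-1)}$ samples for $n\ge3$.

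It is well known that random search succeeds when the set being sought is promised to have a given volume (see [6], and the $\alpha$-best points of [1]). Here the information is a pointwise inequality and the target is the exact set of minimizers.

There are also recent quantitative comparisons of the two kinds of algorithm. Krieg [7] bounds the gain from randomization on convex symmetric classes. Peng et al. [8] compare query counts for functions with Lipschitz gradient whose positive curvature has small trace. Our classes need not be symmetric, convex or uniformly smooth, and the gap we find is between possible and impossible.

Our tools come from elliptic equations. The description of a differential inequality by a set of matrices, and the function $\psi$ below, follow Harvey & Lawson [9]. They characterize the strong maximum principle by a rank-one condition and a different integral, taken near zero. For cones, our deterministic threshold corresponds to the known division between bounded and unbounded fundamental solutions [10, 11]. Lemma 3.7 is the Aleksandrov–Bakelman–Pucci argument in the sliding paraboloid form used by Savin [12], and Lemma 3.2 is modelled on Hopf's boundary lemma [13]. The contribution here is the classification of algorithmic power, including the constructions which defeat arbitrary local information.

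## 2 Definitions and Notation

Throughout, $n\ge2$ and $B(c,r)$ is the closed ball with center $c$ and radius $r$. The domain $D\subseteq\mathbb R^n$ is non-empty, compact, and a union of closed balls of a fixed radius $r_0>0$. Examples are balls, boxes with rounded edges and corners, and closures of bounded $C^2$ domains. For each $r\le r_0$, every point of $D$ lies in a ball of radius $r$ contained in $D$.

We write $f^*$ for the minimum of $f$ on $D$ and $X_f^*$ for the set of global minimizers. For symmetric matrices, $A'\le A$ means $A-A'$ is positive semidefinite.

**Definition 2.1** *A* curvature bound *is a closed set $\Gamma$ of symmetric $n\times n$ matrices which contains $\kappa I$ for some $\kappa>0$, and which contains $A'$ whenever $A'\le A$ and $A\in\Gamma$. It is* isotropic *if it is invariant under conjugation by orthogonal matrices.*

**Definition 2.2** *The class $\mathcal F(\Gamma)$ consists of the restrictions to $D$ of $C^2$ functions $f$ on $\mathbb R^n$ with $\nabla^2f\in\Gamma$ on $D$ and $\nabla f=0$ on $X_f^*$.*

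The last condition holds automatically if the global minimizers are interior. Without it the bound says too little about the boundary. A concave function on a ball satisfies every curvature bound, and can fall arbitrarily far within an arbitrarily small cap.

We use the sequential sampling algorithms of [1]. *Local information* is any quantity determined by the sample points so far and by the function on arbitrarily small neighborhoods of them. A *deterministic* algorithm chooses its next point from local information. A *stochastic* algorithm may also use random input $\omega$, and its sample points are random variables for each $f$. Both may depend on $D$ and $\Gamma$.

Our negative results use only the following property. If $f$ and $g$ agree on an open set containing the points sampled on $f$, then the run on $g$ with the same $\omega$ is identical. The same holds for initial segments of a run.

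Let $X_f'$ be the set of subsequential limits of the sample sequence on $f$. The algorithm *localizes* on $f$ if $X_f'\subseteq X_f^*$. Our positive results give the stronger conclusion $X_f'=X_f^*$ and use only function values.

We now define the two features of $\Gamma$ on which the results depend.

**Definition 2.3** *A curvature bound* admits a trench *if there is a unit vector $\nu$ with $t\nu\nu^T\in\Gamma$ for all $t\ge0$.*

In this case the bound places no restriction on functions of the single variable $\nu\cdot x$.

**Definition 2.4** *For an isotropic curvature bound and $s\ge0$, let*
$$\psi(s)=\sup\{t:\operatorname{diag}(t,-s,\dots,-s)\in\Gamma\},\qquad G(s)=s+\psi(s).$$
*With the convention $1/\infty=0$, put*
$$R(s)=\exp\Big(-\int_0^s\frac{dv}{G(v)}\Big),\qquad J(\Gamma)=\int_0^\infty R(s)^2\,ds.$$

Note that $\psi$ is non-decreasing, with values in $[\kappa,\infty]$. Informally, $J(\Gamma)/2$ is the greatest height of a radial peak on the unit ball which obeys the bound. For the usual bound $\lambda_n\le K$ we get $J=K$.

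## 3 Main Results

Three lemmas serve both the deterministic and the stochastic case. The first says that, in the absence of a trench, the Hessian is bounded wherever it is nearly positive semidefinite.

**Lemma 3.1** *If $\Gamma$ admits no trench, there are $a,M>0$ such that every $A\in\Gamma$ with $A\ge-aI$ satisfies $A\le MI$.*

**Proof:** Otherwise there are $A_j\in\Gamma$ with $A_j\ge-I/j$, having a unit eigenvector $\nu_j$ with eigenvalue above $j$. Pass to a subsequence with $\nu_j\to\nu$. For $0\le t\le j$ we have $t\nu_j\nu_j^T-I/j\le A_j$, so the left side is in $\Gamma$. Since $\Gamma$ is closed, $t\nu\nu^T\in\Gamma$ for every $t\ge0$. □

The second lemma allows the minimizer to lie on, or arbitrarily near, the boundary.

**Lemma 3.2** *Let $a,M$ be as in Lemma 3.1. There is $\theta\in(0,1)$, depending only on $a$ and $M$, with the following property. Suppose $f\in\mathcal F(\Gamma)$ and $B(c,r)\subseteq D$ meets $X_f^*$. Put $\rho=(1-\theta)r$. Then for every $y\in B(c,\theta r)$,*
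$$\min_{x\in B(y,\rho)}\Big(f(x)+\frac a2|x-y|^2\Big)<f^*+\frac a2\rho^2.\tag{1}$$

**Proof:** Take $c=0$. Let $\Lambda=a+M$, $\gamma=a/(8\Lambda)\le1/8$ and $\theta=\gamma/24$. For $0\le q\le r^2$ define
$$w(q)=\frac a2q-\frac{\Lambda}{r^2}\max\{q-(1-\gamma)r^2,\,0\}^2.$$
Then $a/4\le w'\le a/2$. Let $z$ minimize $f(x)+w(|x|^2)$ on $B(0,r)$. Comparison with a global minimizer in this ball gives
$$f(z)+w(|z|^2)\le f^*+w(r^2)=f^*+\frac a2(1-6\theta)r^2.\tag{2}$$

If $|z|=r$, then (2) gives $f(z)=f^*$, so $\nabla f(z)=0$. As $w'>0$, moving inward from $z$ decreases $f(x)+w(|x|^2)$, a contradiction.

If $(1-\gamma)r^2<|z|^2<r^2$, the second order condition at $z$ gives
$$\nabla^2f(z)\ge-2w'I-4w''zz^T\ge-aI+\frac{8\Lambda}{r^2}zz^T.$$
So $\nabla^2f(z)\ge-aI$, and it has an eigenvalue at least $7\Lambda-a>M$. This contradicts Lemma 3.1.

Hence $w(|z|^2)=a|z|^2/2$. For $|y|\le\theta r$ we have $|z-y|^2\le|z|^2+3\theta r^2$, so (2) gives
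$$f(z)+\frac a2|z-y|^2\le f^*+\frac a2(1-3\theta)r^2<f^*+\frac a2\rho^2.$$
Since $f(z)\ge f^*$, this also shows $z\in B(y,\rho)$. □

Both of our algorithms are instances of a standard branch and bound scheme. Let $r_k=2^{-k}r_0$ for $k\ge0$, and fix nested subdivisions of $\mathbb R^n$ into closed cubes of diameter $r_k$. A *cell* of stage $k$ is a non-empty intersection of such a cube with $D$. Its *children* are the cells of stage $k+1$ coming from its subcubes.

For a cell $Q$ of stage $k$, let $Q^+$ be the set of points of $D$ within distance $2r_k$ of $Q$. Then $Q^+$ has diameter at most $5r_k$, and each point of $Q$ lies in a ball of radius $r_k$ contained in $Q^+$.

The scheme takes a constant $C>0$ and a non-empty finite *test set* $Y(Q)\subseteq Q^+$ for each cell. Write $m(Q)$ for the least value of $f$ on $Y(Q)$. All cells of stage 0 are active. At stage $k$ we do the following.

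1. Sample $Y(Q)$ for each active cell $Q$, and let $m_k$ be the least value found in this stage.
2. Activate the children of those active cells with $m(Q)\le m_k+Cr_k^2$.

**Lemma 3.3** *Suppose that for every $k$ and every cell $Q$ of stage $k$ meeting $X_f^*$,*
$$m(Q)\le f^*+Cr_k^2.\tag{3}$$
*Then the scheme gives $X_f'=X_f^*$.*

**Proof:** Since $m_k\ge f^*$, induction shows every cell meeting $X_f^*$ becomes active. So each global minimizer is within $5r_k$ of a point sampled at stage $k$, and $X_f^*\subseteq X_f'$.

It also follows that $m_k\le f^*+Cr_k^2$. A point sampled at stage $k+1$ therefore lies in $Q^+$ for a cell $Q$ of stage $k$ with $m(Q)\le f^*+2Cr_k^2$. By uniform continuity the sample values tend to $f^*$, so $X_f'\subseteq X_f^*$. □

### 3.1 Deterministic Case

In this subsection $\Gamma$ is isotropic. We work with radial functions. Let $s(t)$ be non-negative, non-decreasing and $C^1$. Given a center $y$ and radius $\rho$, define
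$$u(x)=\int_{|x-y|}^{\rho}q\,s\big(\log(\rho/q)\big)\,dq.\tag{4}$$
For $x\ne y$ and $t=\log(\rho/|x-y|)$, the Hessian of $u$ has radial eigenvalue $s'(t)-s(t)$. Its other eigenvalues equal $-s(t)$. Therefore
$$\nabla^2u(x)\in\Gamma\iff s'(t)\le G(s(t)).\tag{5}$$
Put $t_v=\inf\{t\ge0:s(t)>v\}$, with $\inf\emptyset=\infty$. A change of variable and Fubini's theorem give
$$u(y)=\rho^2\int_0^\infty s(t)e^{-2t}\,dt=\frac{\rho^2}2\int_0^\infty e^{-2t_v}\,dv.\tag{6}$$

When $J$ is finite, there is a whole ball of low points near each global minimizer.

**Lemma 3.4** *If $J(\Gamma)<\infty$, then $\Gamma$ admits no trench. Furthermore, there is a constant $C$, depending only on $\Gamma$, such that in the situation of Lemma 3.2,*
$$f(y)\le f^*+Cr^2\quad\text{for all }y\in B(c,\theta r).$$

**Proof:** As $R$ is non-increasing and $J<\infty$, we have $R(s)\to0$. So $G$ is finite everywhere, since otherwise $R$ would eventually be a positive constant. A trench would give $G(0)=\infty$, so there is none.

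The function $G_+(v)=\int_v^{v+1}G$ is continuous, and $G(v)<G_+(v)\le G(v+1)$. For $v\ge a$ put
$$\tau(v)=\int_a^v\frac1{G_+}\ \ge\ \log\frac{R(a+1)}{R(v+1)}.$$
Then $\tau$ maps $[a,\infty)$ onto $[0,\infty)$. Its inverse $s$ is $C^1$, with $s\ge a$ and $s'=G_+(s)>G(s)$.

Define $u$ on $B(y,\rho)$ by (4). By (6),
$$u(y)\le C\rho^2,\qquad\text{where }C=\frac a2+\frac{J(\Gamma)}{2R(a+1)^2}.$$
So $u$ is continuous on the ball. Since $s\ge a$, we also have $u(x)\ge\frac a2(\rho^2-|x-y|^2)$.

By (1), the minimum of $f-u$ on $B(y,\rho)$ is less than $f^*$. It is not attained on the bounding sphere, where $u=0$. At an interior minimizer other than $y$ we would have $\nabla^2u\le\nabla^2f$, hence $\nabla^2u\in\Gamma$, contrary to (5). So it is attained at $y$, and $f(y)<f^*+u(y)$. □

When $J$ is infinite, a function can be raised as far as we like near one point. To defeat all local information, the resulting peak must also have a level top of prescribed height.

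Fix a smooth, concave function $\chi$ with $0\le\chi'\le1$, such that $\chi(t)=t$ for $t\le-1/2$ and $\chi(t)=0$ for $t\ge1/2$. Convolving $\min\{t,0\}$ with an even mollifier gives one.

**Lemma 3.5** *Suppose $J(\Gamma)=\infty$. Let $\ell$ be an affine function with $\ell(y)<0$, and let $\rho>0$. There is a smooth function on $\mathbb R^n$, with Hessian everywhere in $\Gamma$, which equals $\ell$ outside $B(y,\rho)$ and vanishes on a neighborhood of $y$.*

**Proof:** Take $y=0$.

We first replace $G$ by a smooth minorant. If $G$ is finite everywhere, let $G_0=G$. If $G(s_0)=\infty$, let $G_0(v)=\kappa$ for $v<s_0$ and $G_0(v)=\kappa+2v$ for $v\ge s_0$. In both cases $G_0$ is finite and non-decreasing, $\kappa\le G_0\le G$, and the integral $J$ formed with $G_0$ diverges.

Extend $G_0$ by $\kappa$ to negative arguments, and convolve it with a smooth probability density supported in $[0,1]$. This gives a smooth $G_-$ with $G_0(v-1)\le G_-(v)\le G_0(v)$. Put
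$$\tau(v)=\int_0^v\frac1{G_-},\qquad Z(T)=\int_0^Te^{-2\tau(v)}\,dv.$$
Since $\tau(v)\le1/\kappa+\int_0^v1/G_0$, we have $Z(T)\to\infty$.

Next we build a peak for each $T>0$. Choose a smooth $\beta$ on $\mathbb R$ with $0\le\beta'\le1$, equal to $0$ for $t\le0$ and to $\tau(T)$ for $t\ge\tau(T)+1$. Let $s=\tau^{-1}\circ\beta$. Then
$$s'=\beta'\,G_-(s)\le G(s).$$
Define $u$ by (4), with center $0$ and radius $1$. It is non-negative and vanishes for $|x|\ge1$. Also
$$u(x)=H-\frac T2|x|^2\quad\text{for }|x|\le b,\qquad\text{where }b=e^{-\tau(T)-1},\ H=u(0).$$
So $u$ is smooth and $H\ge Tb^2/2$. By (5), $\nabla^2u\in\Gamma$ everywhere.

For $v<T$ we have $\tau(v)\le t_v\le\tau(v)+1$, and for $v\ge T$ we have $t_v=\infty$. Hence (6) gives
$$\tfrac12e^{-2}Z(T)\le H\le\tfrac12Z(T),\qquad\frac{T^2b^2}{H}\ge2e^{-2}\,T^2\,\frac{Z'(T)}{Z(T)}.$$
Since $\log Z\to\infty$, the ratio $Z'/Z$ is not $O(T^{-2})$. Thus along some sequence $T\to\infty$, both $H\to\infty$ and $Tb/\sqrt H\to\infty$.

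Finally we scale the peak and level its top. Define $\mu>0$ by
$$\mu^2(H-Tb^2/8)=-\ell(0).$$
Then $\mu^2H$ lies between $|\ell(0)|$ and $\frac43|\ell(0)|$. So $\mu\to0$ and $\mu Tb\to\infty$ along our sequence. Fix $T$ with $\mu\le\rho$ and $\mu Tb\ge8|\nabla\ell|$.

The function $u_1(x)=\ell(x)+\mu^2u(x/\mu)$ has Hessian in $\Gamma$ and equals $\ell$ outside $B(0,\rho)$. With $\delta=\mu^2Tb^2/8$,
$$u_1(x)=\delta+\nabla\ell\cdot x-\frac T2|x|^2\quad\text{on }B(0,\mu b).$$
On the boundary of this ball, $u_1\le\delta+\delta-4\delta=-2\delta$.

Inside this ball replace $u_1$ by $\delta\chi(u_1/\delta)$. Nothing changes near its boundary, so the result is smooth. On the ball it is concave, so its Hessian is in $\Gamma$. It vanishes near $0$ because $u_1(0)=\delta$. □

We use these peaks to hide a well beneath any finite set of sample points. The depth of the well does not depend on the set.

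**Lemma 3.6** *Suppose $J(\Gamma)=\infty$. There are a smooth $f_0\in\mathcal F(\Gamma)$, a closed ball $B_0\subseteq D$ disjoint from $X_{f_0}^*$, and $h>0$ with the following property. For every finite $S\subseteq B_0$ there is a smooth $g_S\in\mathcal F(\Gamma)$ with $g_S^*\le f_0^*-h$ which agrees with $f_0$ on an open set $U_S\supseteq S\cup(D\setminus B_0)$.*

**Proof:** Fix a smooth $\zeta$, supported in the unit ball and equal to $1$ near $0$. For a smooth function $w$, let $\ell_y$ be its tangent affine function at $y$. By Taylor's theorem there is a constant $C_0$, depending only on $\zeta$, such that for all $y$ and $\rho$ the Hessian of
$$\zeta\big((x-y)/\rho\big)\,\big(w(x)-\ell_y(x)\big)\tag{7}$$
has norm at most $C_0\sup\|\nabla^2w\|$.

Take disjoint closed balls $B_0,B_1$ in the interior of $D$. Choose a smooth non-zero $w\le0$, supported in the interior of $B_0$, with $(1+C_0)\sup\|\nabla^2w\|\le\kappa$. Write $\min w=-3h$. Choose a smooth $f_0\le0$, supported in $B_1$, with $\nabla^2f_0\le\kappa I$ and $-h\le f_0^*<0$.

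Given $S$, pick $z\notin S$ with $w(z)<-2h$. Let $S_0$ be the part of $S$ in the support of $w$. Take $\rho$ so small that the balls $B(y,\rho)$, $y\in S_0$, are disjoint, lie in the interior of $B_0$, and contain neither $z$ nor a second point of $S$.

Subtract the functions (7), for $y\in S_0$, from $w$. The result has Hessian at most $\kappa I$, and equals $\ell_y$ near each $y\in S_0$. If $w(y)=0$, then $y$ maximizes $w$, so $\ell_y=0$. If $w(y)<0$, apply Lemma 3.5 on a smaller ball inside the neighborhood where the function equals $\ell_y$.

We obtain a smooth $w_S$, supported in the interior of $B_0$, with Hessian in $\Gamma$. It vanishes near every point of $S$, and $w_S(z)<-2h$. Put $g_S=f_0+w_S$. The two terms have disjoint supports and the global minimizers are interior, so $g_S\in\mathcal F(\Gamma)$. Also $g_S^*<-2h\le f_0^*-h$. Let $U_S$ be the complement of the support of $w_S$. □

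**Theorem 3.1** *Let $\Gamma$ be an isotropic curvature bound. Some deterministic algorithm localizes on every function in $\mathcal F(\Gamma)$ if and only if $J(\Gamma)<\infty$. In that case there is one which uses only function values and gives $X_f'=X_f^*$ for every $f\in\mathcal F(\Gamma)$.*

**Proof:** Suppose $J<\infty$. Run the scheme with $C$ from Lemma 3.4. For a cell of stage $k$, let $Y(Q)$ be a finite subset of $Q^+$ coming within $\theta r_k$ of every point of $Q^+$. If $Q$ meets $X_f^*$, then so does some ball $B(c,r_k)\subseteq Q^+$. The test set has a point in $B(c,\theta r_k)$, so Lemma 3.4 gives (3). Lemma 3.3 now applies.

Suppose $J=\infty$ and an algorithm localizes on the function $f_0$ of Lemma 3.6. As $B_0$ is compact and disjoint from $X_{f_0}^*$, the set $S$ of sample points in $B_0$ is finite. All sample points lie in $U_S$, so the run on $g_S$ is the same. Every value in that run is at least $f_0^*\ge g_S^*+h$, so the algorithm fails on $g_S$. □

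### 3.2 Stochastic Case

A stochastic algorithm does not need a ball of low points. A set of comparable volume will do, however perforated it is. Isotropy is not assumed in the next two results.

**Lemma 3.7** *In the situation of Lemma 3.2,*
$$\operatorname{vol}\Big\{x\in B(c,r):f(x)\le f^*+\frac a2r^2\Big\}\ \ge\ \Big(\frac{\theta a}{a+M}\Big)^n\operatorname{vol}B(c,r).$$

**Proof:** Let $E$ be the compact set of $x\in B(c,r)$ with $f(x)\le f^*+ar^2/2$ and $\nabla^2f(x)\ge-aI$. Put $\Psi(x)=x+\nabla f(x)/a$.

For $y\in B(c,\theta r)$, let $x$ attain the minimum in (1). The strict inequality there shows $x$ is interior to $B(y,\rho)$. Together with the first and second order conditions, it gives $\Psi(x)=y$ and $x\in E$. Thus $\Psi(E)\supseteq B(c,\theta r)$.

By Lemma 3.1, on $E$ the eigenvalues of $\nabla\Psi=I+\nabla^2f/a$ lie in $[0,1+M/a]$. The area formula [14] gives $\operatorname{vol}\Psi(E)\le\int_E|\det\nabla\Psi|$ for any $C^1$ map $\Psi$ and compact set $E$. Hence
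$$\theta^n\operatorname{vol}B(c,r)\le(1+M/a)^n\operatorname{vol}E.\qquad\square$$

**Theorem 3.2** *Let $\Gamma$ be any curvature bound and $0<\eta<1$.*

*(i) If $\Gamma$ admits no trench, there is a stochastic algorithm using only function values such that $P(X_f'=X_f^*)\ge1-\eta$ for every $f\in\mathcal F(\Gamma)$.*

*(ii) If $\Gamma$ admits a trench, then for every stochastic algorithm there is a smooth $f\in\mathcal F(\Gamma)$ with $P(X_f'\subseteq X_f^*)<\eta$.*

**Proof:** For (i), let $p=\big(\theta a/(3(a+M))\big)^n$ and let $L_k$ be the number of cells of stage $k$. Choose $N_k$ with
$$L_k(1-p)^{N_k}\le\eta\,2^{-k-1}.$$
Run the scheme with $C=a/2$. Let $Y(Q)$ consist of $N_k$ independent uniform points of $Q^+$. For the analysis, we may regard the test sets of all cells as drawn in advance.

If a cell $Q$ of stage $k$ contains $x^*\in X_f^*$, there is a ball with
$$x^*\in B(c,r_k)\subseteq Q^+\subseteq B(x^*,3r_k).$$
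By Lemma 3.7, each point of $Y(Q)$ has value at most $f^*+Cr_k^2$ with probability at least $p$. So (3) fails for $Q$ with probability at most $(1-p)^{N_k}$. Summing over cells and stages, Lemma 3.3 applies with probability at least $1-\eta$.

For (ii), we adapt the argument of [1, Theorem 3.4] to functions of one coordinate. Let $\nu$ be as in Definition 2.3, so that $t\nu\nu^T\in\Gamma$ for all real $t$. All intervals below are closed and of positive length. Say a sample point $x$ *visits* an interval if $\nu\cdot x$ belongs to it.

Fix an interval $W_0\subseteq\{\nu\cdot x:x\in D\}$. If $u\le0$ is smooth on $\mathbb R$ and supported in $W_0$, then $u(\nu\cdot x)$ is in $\mathcal F(\Gamma)$. Indeed, its Hessian is a multiple of $\nu\nu^T$, and its minimizers on $D$ also minimize it on $\mathbb R^n$.

Suppose an algorithm localizes on all such functions with probability at least $\eta$. We construct such functions $f_j(x)=u_j(\nu\cdot x)$ and nested intervals $W_j$, with $u_j=0$ on $W_j$, so that the event
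$$E_j=\{\text{the run on }f_j\text{ visits }W_j\text{ finitely often}\}$$
has probability at least $j\eta/2$. This is impossible for large $j$.

Start with $u_0=0$. Given $u_j$ and $W_j$, take an infinite sequence of disjoint intervals in $W_j$. On $E_j$ only finitely many of them are visited. So one of them, $V$, satisfies
$$P(E_j\text{ holds and the run on }f_j\text{ visits }V)<\eta/2.$$
Let $W_{j+1}$ be another of these intervals. Form $u_{j+1}$ by adding to $u_j$ a smooth non-positive function supported in $V$, deep enough that all minimizers of $u_{j+1}$ are interior to $V$.

If $E_j$ holds and $V$ is not visited, the runs on $f_j$ and $f_{j+1}$ coincide. Then $E_{j+1}$ holds and the algorithm does not localize on $f_{j+1}$. On the other hand, $E_{j+1}$ holds whenever it does localize on $f_{j+1}$. These two events are disjoint, so
$$P(E_{j+1})\ge\big(P(E_j)-\eta/2\big)+\eta.\qquad\square$$

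For isotropic bounds, the advantage over deterministic algorithms depends on accepting some risk, however small.

**Theorem 3.3** *Let $\Gamma$ be an isotropic curvature bound. Some stochastic algorithm localizes with probability one on every function in $\mathcal F(\Gamma)$ if and only if $J(\Gamma)<\infty$.*

**Proof:** Theorem 3.1 covers $J<\infty$. Suppose $J=\infty$ and an algorithm localizes almost surely on the function $f_0$ of Lemma 3.6. Then almost surely it samples only finitely many points of $B_0$.

For each $m\ge1$, the open sets $(U_S)^m$ cover the compact set $(B_0)^m$ as $S$ varies, so finitely many of them do. Hence there is a countable family of sets $S$ such that every finite subset of $B_0$ lies in one of the corresponding $U_S$.

For some $S$ in this family, the whole run on $f_0$ lies in $U_S$ with positive probability. On that event the run on $g_S$ is the same, and all its values are at least $g_S^*+h$. □

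## 4 Examples

**Weighted eigenvalues.** Let $\Gamma=\{A:\sum w_i\lambda_i(A)\le K\}$, as in the Introduction. It admits a trench exactly when $w_n=0$. Otherwise
$$G(s)=\frac{K+s}{w_n},\qquad R(s)=(1+s/K)^{-w_n}.$$
So $J=K/(2w_n-1)$ if $w_n>1/2$, and $J=\infty$ if $w_n\le1/2$. Theorems 3.1–3.3 now give the table.

For example, a bound on $0.51\lambda_n+0.49\lambda_1$ is enough for a deterministic algorithm. A bound on $\lambda_{n-1}+\lambda_n$, or on the Laplacian, is enough only for stochastic algorithms. A bound on $\lambda_{n-1}$ is enough for neither, although it controls all the eigenvalues but one.

**The weakest useful bounds.** Consider the bound "$\lambda_1\le-a$ or $\lambda_n\le M$", with $a,M>0$. It says nothing at a point where the function has curvature $-a$ or less in some direction. It admits no trench, so stochastic algorithms can localize with high probability. Here $G(s)=\infty$ for $s\ge a$, so deterministic algorithms cannot. By Lemma 3.1, every curvature bound without a trench implies one of this form.

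**A borderline family.** Let $\psi$ be continuous, positive and non-decreasing, and consider the bound $\lambda_n\le\psi(\max\{-\lambda_1,0\})$. Definition 2.4 returns the same $\psi$. If $\psi(s)=s-\alpha s/\log s$ for large $s$, then $R(s)^2$ is of order $s^{-1}(\log s)^{-\alpha/2}$. So deterministic localization is possible exactly when $\alpha>2$. Thus the limiting ratio $\psi(s)/s$ does not by itself decide the question.

**A bound which is not isotropic.** The $n$ inequalities $\partial^2f/\partial x_i^2\le K$, with $K>0$, admit no trench. If any one of them is dropped, Theorem 3.2(ii) applies.

## 5 Extensions

The same lemmas give the cost of approximate answers. For a class of functions, let $N_{\rm det}(\epsilon)$ be the least $N$ such that some deterministic algorithm finds a value at most $f^*+\epsilon$ within $N$ samples, for every $f$ in the class. Define $N_{\rm sto}(\epsilon)$ likewise for stochastic algorithms, requiring success with probability at least $1/2$ on every $f$.

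We write $\asymp$ for equality up to constant factors as $\epsilon\to0$. The constants may depend on $n$, $D$ and $\Gamma$.

**Theorem 5.1** *If $\Gamma$ admits no trench, then $N_{\rm sto}(\epsilon)\asymp\epsilon^{-n/2}$ on $\mathcal F(\Gamma)$, and pure random search attains this order. If $\Gamma$ is isotropic, then $N_{\rm det}(\epsilon)\asymp\epsilon^{-n/2}$ when $J(\Gamma)<\infty$, and $N_{\rm det}(\epsilon)=\infty$ for small $\epsilon$ when $J(\Gamma)=\infty$.*

**Proof:** Lemma 3.7 with $r=\sqrt{2\epsilon/a}$ shows that a uniform point of $D$ succeeds with probability at least a constant times $\epsilon^{n/2}$.

If $J<\infty$, sample a set coming within $\theta r$ of every point of $D$. This takes $O(r^{-n})$ points, and Lemma 3.4 applies with $r=\sqrt{\epsilon/C}$.

For the lower bounds, the interior of $D$ contains $m\asymp\epsilon^{-n/2}$ disjoint closed balls, each supporting a smooth well of depth $2\epsilon$ with Hessian at most $\kappa I$ and gradient of norm at most $1$. Run an algorithm for $N$ steps on the zero function. Some ball is sampled with probability at most $N/m$. Whenever it is not, the algorithm fails on the corresponding well. So $N\ge m/2$.

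If $J=\infty$ and $\epsilon<h$, apply Lemma 3.6 to those of the first $N$ sample points on $f_0$ which lie in $B_0$. The algorithm fails on $g_S$. □

The peaks of Lemma 3.5 are steep, so one may ask whether a bound on the gradient closes the gap. For the Laplacian it makes the deterministic cost finite, but a gap remains in every dimension $n\ge2$. The exponents reflect the capacity of small holes, as in the theory of perforated domains [15].

**Theorem 5.2** *On the class of $C^2$ functions with $\Delta f\le1$ and $|\nabla f|\le1$ on $D$, and $\nabla f=0$ on $X_f^*$,*
$$N_{\rm sto}(\epsilon)\asymp\epsilon^{-n/2},\qquad N_{\rm det}(\epsilon)\asymp\begin{cases}\epsilon^{-1}\log(1/\epsilon),&n=2,\\ \epsilon^{-(n-1)},&n\ge3.\end{cases}$$

**Proof:** The stochastic statement follows from the preceding proof, since the zero function and the wells used there belong to this class.

For the deterministic upper bound, Lemma 3.1 holds with $a=1$ and $M=n$. In the situation of Lemma 3.2, with $r\le1$, put
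$$u(x)=\int_{|x-y|}^\rho\min\{2,\ 2\rho^nq^{1-n}-q\}\,dq.$$
The integrand is at least $q$. So by (1), the minimum of $f-u$ on $B(y,\rho)$ is less than $f^*$, and is attained at an interior point $z$.

If $z\ne y$, then $|\nabla u(z)|=|\nabla f(z)|\le1$, so the second expression in the integrand applies near $z$. There $\Delta u=n>1\ge\Delta f$, which is impossible at a minimum of $f-u$. Hence $z=y$, and
$$f(y)-f^*\le2\int_0^r\min\{1,\ r^nq^{1-n}\}\,dq=\begin{cases}O\big(r^2\log(1/r)\big),&n=2,\\ O\big(r^{n/(n-1)}\big),&n\ge3.\end{cases}$$
Sampling $O(r^{-n})$ points as before gives the upper bound.

For the lower bound, let $x_1,\dots,x_N$ be the first $N$ points sampled on the zero function. Let $p_t(x)=(4\pi t)^{-n/2}e^{-|x|^2/(4t)}$ be the heat kernel. For $0<\epsilon<1$ define
$$\Phi(x)=\int_{\epsilon^2}^\infty e^{-t/\epsilon}p_t(x)\,dt.$$
This function is smooth and positive, and $\int_{\mathbb R^n}\Phi\le\epsilon$. Since $\Delta p_t=\partial_tp_t$, integration by parts gives $\Delta\Phi\le\Phi/\epsilon$. The identity $|\nabla p_t|^2/p_t=\Delta p_t+np_t/(2t)$ and the Cauchy–Schwarz inequality give
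$$|\nabla\Phi|^2\le\Phi\Big(\Delta\Phi+\frac{n\Phi}{2\epsilon^2}\Big)\le\frac{n\Phi^2}{\epsilon^2}.$$

Take a ball $B(c,r_0)\subseteq D$ and put
$$U(x)=\frac{2|x-c|^2}{r_0^2}+\frac2{\Phi(0)}\sum_{i=1}^N\Phi(x-x_i).$$
Wherever $U\le3/2$, the estimates on $\Phi$ show that $\Delta U$ and $|\nabla U|$ are at most $C_1/\epsilon$. Here $C_1$ depends only on $n$ and $r_0$. Let
$$g=\frac{\epsilon}{C_1}\,\chi(U-1).$$
As $\chi$ is concave and $0\le\chi'\le1$, we have $\Delta g\le1$ and $|\nabla g|\le1$. Also $g$ vanishes outside $B(c,0.9r_0)$, so $g$ is in the class. Since $U(x_i)\ge2$, it vanishes near each $x_i$. Thus the first $N$ samples on $g$ are the same points, all with value zero.

The mean of $U$ over $B(c,r_0/4)$ is at most
$$\frac18+\frac{2N\epsilon}{\Phi(0)\operatorname{vol}B(c,r_0/4)}.$$
This is at most $1/2$ if $N\le c_1\Phi(0)/\epsilon$, for a constant $c_1>0$. In that case $g^*\le-\epsilon/(2C_1)$. Therefore
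$$N_{\rm det}\Big(\frac{\epsilon}{3C_1}\Big)>\frac{c_1\Phi(0)}{\epsilon}\ge\frac{c_1}{e\,\epsilon}\int_{\epsilon^2}^{\epsilon}(4\pi t)^{-n/2}\,dt.$$
The right side has the stated order. □

Isotropy enters the deterministic classification through (5). We have not found a criterion for deterministic localization covering all bounds which are not isotropic.

## 6 Summary and Conclusions

For functions with stationary global minimizers on the domains considered here, an isotropic curvature bound is of exactly one of three kinds. If $J$ is finite, a deterministic algorithm can localize. If the bound admits a trench, no algorithm can guarantee a positive probability of doing so. For all remaining bounds, stochastic algorithms can guarantee any probability short of one, and every deterministic algorithm fails on some smooth function. The trench criterion holds without isotropy as well.

The difference is geometric. A deterministic algorithm needs the bound to exclude narrow peaks, because these can be placed at its sample points. A stochastic algorithm needs it only to exclude narrow trenches.

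Random sampling therefore cannot replace global information, but it does reduce what must be known. A bound on the sum of the eigenvalues then serves as well, up to constant factors in cost, as a bound on each of them.
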